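# Efficient expectile estimating equations for longitudinal data, by pooling a continuum of levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized expectile estimating equations (GEEE) of Barry, Oualkacha and Charpentier give asymptotically normal estimators at finitely many expectile levels. We construct an estimator whose asymptotic covariance is never larger than theirs, for all standard working correlations at once. It uses no working correlation, and it needs $2+\nu$ moments instead of $4+\nu$. When the linear expectile model holds on an interval of levels, we determine the semiparametric efficiency bound for the coefficient curve, with the within-subject dependence unspecified. The estimator converges as a process and attains this bound. We also find the exact worst-case loss of the GEEE with a correct working covariance, and show that pooling levels can reduce the variance by an unbounded factor, even under Gaussian errors.

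**Keywords:** Expectile regression, GEE, working correlation, semiparametric efficiency, longitudinal data.

## 1 Introduction

In a longitudinal study, the responses of one subject are dependent, and their spread often changes with the regressors. The generalized estimating equations of Liang and Zeger (1986) handle the first feature through a working covariance matrix. The expectile regression of Newey and Powell (1987) describes the second through a coefficient curve $\tau\mapsto\beta_\tau$. Barry, Oualkacha and Charpentier (2018) joined the two in the GEEE. Their main result, Theorem 3 of that paper, states that the GEEE estimator at finitely many levels is asymptotically normal.

There are two reasons to expect that its limiting covariance can be reduced. First, a working covariance models the variance of the expectile score but not its slope, which depends on the probability of a positive residual. Second, the GEEE working covariance is block diagonal across levels, so no information passes from one level to another.

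More recent limit theory widens the range of sampling schemes. Hansen and Lee (2019) allow unbounded clusters. Yomakou, Taamouti and Tsyawo (2026) prove functional limit theorems for cluster-balanced Z-estimators, including the expectile regression process. These results concern valid inference from given moment functions.

Optimality is well understood for finitely many conditional moment restrictions. Chamberlain (1987) gave the bound, and Newey (1990) and Donald, Imbens and Newey (2003) attained it. Qu, Lindsay and Li (2000) combined several working correlations optimally. Carrasco and Florens (2000) allow a continuum of restrictions on a finite-dimensional parameter, and Ai and Chen (2003) allow unknown functions in finitely many conditional restrictions. In our problem, both the restrictions and the parameter form a continuum. The closest work we know concerns quantile regression with independent observations (Chen, Lin, Wang and Ying, 2017; Firpo et al., 2022). We know of no efficiency bound for the expectile regression curve, even with one observation per subject.

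Our estimator regresses an inefficient influence function on a growing number of mean-zero functions. This device is not new. Peng and Schick (2002) used it for the known-marginals problem of Bickel, Ritov and Wellner (1991), and Portier and Segers (2019) studied it for control variates. Chen and Santos (2018) describe the general link between overidentification and efficiency. The main difficulty here is to prove that nothing more can be gained. This requires perturbations of the joint law that keep a continuum of marginal expectiles exactly linear.

We make four contributions:

1. An asymptotically normal estimator that is at least as precise as the GEEE, with a consistent covariance estimator (Theorems 1 and 2).
2. A functional limit theorem and a matching minimax lower bound over all estimators (Theorems 3 and 4). This is the main result.
3. The sharp bound on the loss of the GEEE at one level (Theorem 5).
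4. A closed formula for the gain from pooling in Gaussian copula models (Theorem 6).

Section 2 defines the estimator, and Section 3 gives its asymptotic properties. Sections 4 and 5 compare it with the GEEE, and Section 6 discusses limitations. All proofs are in the supplementary material that follows.

## 2 Models and Methods

**Notations.** Subject $i\le n$ has responses $y_i\in\mathbb R^{m_i}$ and an $m_i\times p$ design matrix $X_i$ with rows $x_{it}^\top$. For a function $k$ of $(X,y)$, put

$$E_nk=\frac1n\sum_i k(X_i,y_i),\qquad \bar Ek=\frac1n\sum_i E\,k(X_i,y_i).$$

Terms indexed by a visit $t>m_i$ are zero. Scalar functions act on vectors coordinatewise. We write $v^{\otimes2}=vv^\top$, and $\preceq$ is the Loewner order.

### 2.1 The expectile model and the GEEE

Let

$$\psi_\tau(v)=|\tau-1(v\le0)|,\qquad \phi_\tau(v)=v\psi_\tau(v)=\tfrac12\{v+(2\tau-1)|v|\}.$$

Let $T\subset(0,1)$ be a finite set or a nondegenerate compact interval. The model is

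$$E\{\phi_\tau(\varepsilon_{it\tau})\mid X_i\}=0,\qquad \varepsilon_{it\tau}=y_{it}-x_{it}^\top\beta_\tau,\qquad \tau\in T. \tag{1}$$

Fix distinct levels $\boldsymbol\tau=(\tau_1,\dots,\tau_q)$ in $T$. For one subject, stack the $\phi_{\tau_k}(\varepsilon_{t\tau_k})$ in a vector $\boldsymbol\phi$, and put the $\psi_{\tau_k}(\varepsilon_{t\tau_k})$ in a diagonal matrix $\Psi$. An estimating function $U=Z(X)^\top\boldsymbol\phi\in\mathbb R^{qp}$ has sandwich covariance

$$\Omega_n^Z=D_1^{-1}D_0D_1^{-\top},\qquad D_1=\bar E\,Z^\top\Psi(I_q\otimes X),\qquad D_0=\bar E\,U^{\otimes2}. \tag{2}$$

The GEEE takes $Z=V^{-1}(W\otimes X)$, where $W$ is a diagonal weight matrix and $V$ is a working covariance, block diagonal across levels. Then (2) is the covariance in the theorem of Barry et al. We normalize by $n$ rather than $\sum_i m_i$, and we transpose the last factor because $D_1$ need not be symmetric.

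### 2.2 The pooled estimator

The working-independence estimator $\tilde\beta_\tau$ solves $E_nX^\top\phi_\tau(y-Xb)=0$, which is a convex problem. Its influence function is

$$\eta_\tau=B_\tau^{-1}s_\tau,\qquad s_\tau=X^\top\phi_\tau(\varepsilon_\tau),\qquad B_\tau=\bar E\sum_t\psi_\tau(\varepsilon_{t\tau})x_tx_t^\top.$$

For a bounded function $g$ of $X$, define

$$h[g,t,\tau]=g(X)\phi_\tau(\varepsilon_{t\tau})-\big\{\bar E\,g\,\psi_\tau(\varepsilon_{t\tau})x_t\big\}^\top\eta_\tau. \tag{3}$$

This is the influence function of a residual moment evaluated at $\tilde\beta_\tau$. Both $\eta_\tau$ and $h[g,t,\tau]$ have conditional mean zero given $X$.

Let $\mathcal X$ be the compact space of matrices with at most $m$ rows, each of norm at most $M$. Choose a countable family $\mathcal G\subset C(\mathcal X)$, bounded by one, whose span is dense. Monomials in the entries of $X/M$, multiplied by indicators of the number of rows, will do. Let $T_0$ be a countable dense subset of $T$. Enumerate $\mathcal G\times\{1,\dots,m\}\times T_0$ as $(g_j,t_j,\sigma_j)_{j\ge1}$, and put

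$$h_j=h[g_j,t_j,\sigma_j],\qquad h=(h_1,\dots,h_J)^\top.$$

**Algorithm 1.**

1. Compute $\tilde\beta$ at the target level $\tau$ and at $\sigma_1,\dots,\sigma_J$.
2. Form $\hat s_\tau,\hat B_\tau,\hat\eta_\tau,\hat h$ by substituting $\tilde\beta$ for $\beta$ and $E_n$ for $\bar E$.
3. Compute the ridge coefficients and residuals
$$\hat\Lambda_\tau=(E_n\hat h^{\otimes2}+I/J)^{-1}E_n\hat h\hat\eta_\tau^\top,\qquad \hat\xi_\tau=\hat\eta_\tau-\hat\Lambda_\tau^\top\hat h.$$
4. Return $\hat\beta_\tau=\tilde\beta_\tau+E_n\hat\xi_\tau$.

Let $\Lambda_\tau$ and $\xi_\tau$ be the population versions of step 3, computed from $h$, $\eta_\tau$ and $\bar E$. A subscript $\boldsymbol\tau$ denotes stacking over the levels. Put

$$\Omega_n=\bar E\,\xi_{\boldsymbol\tau}^{\otimes2},\qquad \hat\Omega=E_n\hat\xi_{\boldsymbol\tau}^{\otimes2}.$$

## 3 Asymptotic properties

Throughout, $n\to\infty$ with $p$ and $m$ fixed, and model (1) holds.

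### 3.1 Asymptotic properties for independent subjects

**A1.** The subjects are independent, $m_i\le m$, and $\|x_{it}\|\le M$.

**A2.** $\liminf_n\lambda_{\min}(\bar EX^\top X)>0$.

**A3.** For some $r\in(2,4]$, $\sup_{i,t}E|y_{it}|^r<\infty$. The conditional density of $y_{it}$ given $X_i$ is bounded by a constant $\bar f$.

These conditions allow fixed designs, unbalanced panels and different laws for different subjects. Compared with Barry et al., we assume fewer moments and replace their conditions on $D_0$ and $D_1$ by the rank condition A2. We add the density bound, where they assume a continuous response.

The number $J=J_n$ must satisfy

$$J\to\infty,\qquad J^4=o(n^{1-2/r}). \tag{4}$$

Any positive power of $\log n$ works without knowledge of $r$.

**Theorem 1.** *Assume A1–A3 and (4).*

*(a) The Prokhorov distance between the law of $\sqrt n(\hat\beta_{\boldsymbol\tau}-\beta_{\boldsymbol\tau})$ and $\mathcal N(0,\Omega_n)$ tends to zero.*

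*(b) For every continuous $Z$ with $\|D_1^{-1}\|=O(1)$,*
$$\limsup_n\lambda_{\max}(\Omega_n-\Omega_n^Z)\le0.$$

Part (b) covers every GEEE whose limiting working covariance is a continuous positive definite function of the design. This includes the independent, exchangeable, AR(1) and unstructured choices. Taking $T=\{\tau_1,\dots,\tau_q\}$, it requires linearity only at the levels where the GEEE requires it.

**Theorem 2.** *Under the same conditions, $\hat\Omega-\Omega_n\to0$ in probability.*

### 3.2 Asymptotic efficiency for the whole curve

To speak of an efficiency bound, we sample subjects from one population.

**B1.** The $(X_i,y_i)$ have a common law $P$.

The number of visits may still be random, and the conditional law of $y$ may depend on $X$ in any way compatible with (1) and A3.

Let $\mathcal H_T$ be the closed span in $L^2(P)$ of all functions (3), with $g$ bounded and measurable and $\tau\in T$. Let $\xi_\tau^*$ be the coordinatewise projection of $\eta_\tau$ on $\mathcal H_T^\perp$, and put

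$$\Omega_T^*(\tau,\tau')=E\,\xi^*_\tau\xi_{\tau'}^{*\top}.$$

**Theorem 3.** *Assume A1–A3, B1 and (4). Then $\sqrt n(\hat\beta_\tau-\beta_\tau)_{\tau\in T}$ converges weakly, in the uniform norm, to a centered continuous Gaussian process with covariance $\Omega_T^*$. Moreover, $\Omega_n\to(\Omega^*_T(\tau_k,\tau_l))_{k,l}$.*

*If $T=\{\tau_1,\dots,\tau_q\}$ and the eigenvalues of $\Sigma=\operatorname{Var}(\boldsymbol\phi\mid X)$ are bounded away from zero, this limit equals*

$$\big\{E\,(I_q\otimes X)^\top D\Sigma^{-1}D(I_q\otimes X)\big\}^{-1},\qquad D=E(\Psi\mid X). \tag{5}$$

Formula (5) is the bound of Chamberlain (1987), so for finite $T$ we recover the classical optimum. For an interval, optimality needs a new argument and one more condition.

**B2.** There are constants $K>M\sup_T\|\beta_\tau\|$ and $C_0$ such that the following hold for almost every $X$:

- $y$ has a conditional density $f(y\mid X)$, which is at least $1/C_0$ on $\{\|y\|_\infty\le K\}$;
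- each marginal density is continuously differentiable on $[-K,K]$, with derivative bounded by $C_0$;
- $E(\|y\|^2\mid X)\le C_0$.

By a *path* we mean a family of laws $P_s$, for $s$ near zero, each satisfying (1) with its own coefficient curve, such that

$$dP_s/dP=1+s\zeta_s,\qquad \sup_s\|\zeta_s\|_\infty<\infty,\qquad \zeta_s\to\zeta\ \text{ in }L^2(P)\text{ as }s\to0.$$

The function $\zeta$ is the score of the path.

**Theorem 4.** *Let $T$ be an interval, and assume A1–A3, B1 and B2. Let*

$$\theta=\sum_ka_k^\top\beta_{\tau_k},\qquad \varsigma^2=\sum_{k,l}a_k^\top\Omega^*_T(\tau_k,\tau_l)a_l.$$

*For every sequence of estimators $\check\theta_n$ and every bounded, continuous, nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*

$$\sup_{\text{paths}}\ \sup_{c>0}\ \liminf_n\ \sup_{|s|\le c/\sqrt n}E_s\,\ell\big(\sqrt n|\check\theta_n-\theta(P_s)|\big)\ \ge\ E\,\ell\big(\varsigma|\mathcal N(0,1)|\big).$$

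*Under (4), equality holds for $\check\theta_n=\sum_ka_k^\top\hat\beta_{\tau_k}$.*

Thus the covariance in Theorem 3 cannot be reduced. This applies in particular to the differences of slopes across levels that are used to detect heteroscedasticity.

## 4 Relative efficiency of the GEEE

We first measure the loss at a single level, when the working covariance is exactly right. For a positive definite matrix $\Sigma$, let

$$\rho^*(\Sigma)=\max\frac{v^\top\Sigma w}{(v^\top\Sigma v)^{1/2}(w^\top\Sigma w)^{1/2}},$$

over nonzero $v,w$ with disjoint supports. This is the largest canonical correlation between two groups of visits. Set it to zero when there is one visit. Put $\kappa=2\sqrt{\tau(1-\tau)}$.

**Theorem 5.** *Let $T=\{\tau\}$, and assume A1–A3 and B1. Let $\Omega^{G}$ be the GEEE covariance (2) with $V=\Sigma(X)$, whose eigenvalues are assumed bounded away from zero.*

*(a) If $\rho^*(\Sigma(X))\le\rho<\kappa$ almost surely, then $D_1$ is invertible and*

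$$\Omega^{G}\preceq\Big(\frac{1-\kappa\rho}{\kappa-\rho}\Big)^2\,\Omega^*_{\{\tau\}}.$$

*(b) Fix any positive definite $\Sigma$ of order at least two, and let $\rho=\rho^*(\Sigma)$. Over models with $p=1$, $\Sigma(X)\equiv\Sigma$ and $D_1>0$, the supremum of $\Omega^G/\Omega^*_{\{\tau\}}$ equals the constant in (a) if $\rho<\kappa$. It is infinite if $\rho\ge\kappa$.*

At $\rho=0$, the constant is the Kantorovich constant $1/\{4\tau(1-\tau)\}$. Its general form resembles the generalized Wielandt inequality (Bauer and Householder, 1960; Lin and Sinnamon, 2012).

For example, take $\tau=0.9$ and two visits. If the scores have correlation $0.5$, the worst-case variance ratio is $49$. From correlation $0.6$ onward it is unbounded. In the extremal models, the probability of a positive residual differs greatly between visits.

## 5 Application to Gaussian copula models

We now isolate the gain from pooling levels. Consider the type of model simulated by Barry et al.,

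$$y_{it}=x_{it}^\top\beta+(x_{it}^\top\gamma)\,F^{-1}(\Phi(z_{it})),\qquad z_i\mid X_i\sim\mathcal N(0,R). \tag{6}$$

Here $R$ is a nonsingular correlation matrix depending only on $m_i$, and $x_{it}^\top\gamma$ is bounded below by a positive constant. Model (1) holds at every level, with $\beta_\tau=\beta+\mu_\tau\gamma$ and $\mu_\tau$ the $\tau$-expectile of $F$.

Let $d_\tau=\int\psi_\tau(v-\mu_\tau)\,dF(v)$, and expand in orthonormal Hermite polynomials:

$$w_\tau(z)=d_\tau^{-1}\phi_\tau\{F^{-1}(\Phi(z))-\mu_\tau\}=\sum_{k\ge1}c_k(\tau)H_k(z).$$

Let $\check X=\operatorname{diag}(X\gamma)^{-1}X$, and let $R_k$ be the entrywise $k$th power of $R$.

**Theorem 6.** *In model (6), assume A1–A3 and B1. Then*

$$\Omega^*_{\{\tau\}}=\Big[E\,\check X^\top\Big\{\sum_kc_k(\tau)^2R_k\Big\}^{-1}\check X\Big]^{-1}, \tag{7}$$

*whereas, as the interval $T$ increases to $(0,1)$,*

$$\Omega_T^*(\tau,\tau')\to\sum_kc_k(\tau)c_k(\tau')\big(E\,\check X^\top R_k^{-1}\check X\big)^{-1}. \tag{8}$$

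*For every $\tau\ne1/2$, the ratio of the slope variances in (7) and (8) is unbounded over homoscedastic Gaussian models with two visits. There are such models in which no finite set of levels attains (8).*

The GEEE equations separate by level, so (7) is the best that they can achieve with any working covariance. Formula (8) says that the efficient estimator performs a separate generalized least squares fit in each Hermite degree.

For an example, take $F=\Phi$, two visits with correlation $\varrho$, unit scale, an intercept, and a regressor made of independent symmetric signs. The slope variances in (7) and (8) are

$$\frac12\Big\{\sum_kc_k^2-\frac{(\sum_kc_k^2\varrho^k)^2}{\sum_kc_k^2}\Big\}\qquad\text{and}\qquad\frac12\sum_kc_k^2(1-\varrho^{2k}). \tag{9}$$

At $\tau=0.9$, their ratio is about $3$ when $\varrho=-0.9$. When $\varrho=0.9$, the gain is only a few percent.

## 6 Conclusion

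The pooled estimator extends the GEEE limit theorem from finitely many levels to a whole interval, lowers its moment requirement, and replaces its covariance by the smallest possible one. It is computed from ordinary expectile regressions and a ridge regression.

The results have limitations. Cluster sizes and the dimension are bounded. Pooling relies on linearity at every level of $T$, so misspecification at one level can affect the others. Condition (4) is conservative, and we have not studied finite-sample tuning. Finally, Theorem 4 concerns compact intervals. Formula (8) is the limit of these bounds, and we do not prove a lower bound for $T=(0,1)$ itself.

## Supplementary material: proofs

Constants $C$ do not depend on $n$, $J$, $j$ or the levels. Put $Y=1+\|y\|$, $\pi_n=n^{2/r-1}\ge n^{-1/2}$ and $a=\min_T\min(\tau,1-\tau)$. Suprema over $\tau$ run over $T$. They need no separate argument when $T$ is finite.

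### S.1 Proofs of Theorems 1 and 2

**Step 1: elementary bounds.** For real $v,w$,

$$\begin{aligned}|\phi_\tau(v-w)-\phi_\tau(v)+\psi_\tau(v)w|&\le|w|\,1(|v|\le|w|),\\ |\psi_\tau(v-w)-\psi_\tau(v)|&\le1(|v|\le|w|).\end{aligned}\tag{S1}$$

The slopes of $\phi_\tau$ are at least $a$. Hence, for $\mathbb E=E_n$ or $\bar E$,

$$\big\|\mathbb EX^\top\{\phi_\tau(y-Xb)-\phi_\tau(y-Xb')\}\big\|\ge a\,\lambda_{\min}(\mathbb EX^\top X)\,\|b-b'\|.\tag{S2}$$

Since $\phi_\tau(v)-\phi_{\tau'}(v)=(\tau-\tau')|v|$, (S2) shows that $\beta_\tau$ is bounded and Lipschitz on $T$. By (S1) and the density bound, $\bar E\,g\psi_\tau(\varepsilon_{t\tau})x_t$ is Lipschitz in $\tau$ with constant $C\|g\|_\infty$. Therefore $s_\tau$ and $\eta_\tau$ are bounded by $CY$ and Lipschitz in $\tau$ with constant $CY$. The same holds for $h[g,t,\tau]$, with $C\|g\|_\infty Y$.

If $k_\tau$ is pathwise Lipschitz on an interval $T$ with an integrable Lipschitz constant, then

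$$\sup_\tau|(E_n-\bar E)k_\tau|\le|(E_n-\bar E)k_{\min T}|+\int_T|(E_n-\bar E)\partial_\tau k_\tau|\,d\tau.\tag{S3}$$

The right side has expectation $O(n^{-1/2})$ if $|k_\tau|+|\partial_\tau k_\tau|\le CY$. It has expectation $O(\pi_n)$ if the bound is $CY^2$. The latter uses the inequality of von Bahr and Esseen (1965): for independent centered variables, $E|\sum W_i|^{r/2}\le2\sum E|W_i|^{r/2}$.

**Step 2: the preliminary fits.** Put $\delta_\tau=\tilde\beta_\tau-\beta_\tau$. By (S2) and (S3), $\sup_\tau\|\delta_\tau\|=O_p(n^{-1/2})$. We may therefore fix a large $L$ and work on the event

$$M\sup_\tau\|\delta_\tau\|\le L/\sqrt n,\qquad\lambda_{\min}(E_nX^\top X)\ge1/L,\qquad E_nY^2\le L.$$

Constants may now depend on $L$. For $\|g\|_\infty\le\max(1,M)$, let

$$Q[g,t,\tau]=\|(E_n-\bar E)g\psi_\tau(\varepsilon_{t\tau})x_t\|+E_n1(|\varepsilon_{t\tau}|\le L/\sqrt n).$$

Its expectation is at most $Cn^{-1/2}$. Writing $\tilde\varepsilon$ for fitted residuals, (S1) gives

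$$\big|E_ng\phi_\tau(\tilde\varepsilon_{t\tau})-E_ng\phi_\tau(\varepsilon_{t\tau})+\{\bar Eg\psi_\tau(\varepsilon_{t\tau})x_t\}^\top\delta_\tau\big|\le Cn^{-1/2}Q[g,t,\tau],$$

$$\|E_ng\psi_\tau(\tilde\varepsilon_{t\tau})x_t-\bar Eg\psi_\tau(\varepsilon_{t\tau})x_t\|\le CQ[g,t,\tau].$$

Let $Q(\tau)$ be the sum of $Q[g,t,\tau]$ over $t$ and over the coordinates $g$ of $x_t$. Let $Q_j=Q[g_j,t_j,\sigma_j]+Q(\sigma_j)$. Using $E_n\hat s_\tau=0$ and $\|\hat B_\tau^{-1}\|\le L/a$, we obtain

$$\begin{gathered}\|\delta_\tau-E_n\eta_\tau\|\le Cn^{-1/2}Q(\tau),\qquad\|\hat B_\tau^{-1}-B_\tau^{-1}\|\le CQ(\tau),\qquad\|\hat s_\tau-s_\tau\|\le Cn^{-1/2},\\ |E_n\hat h_j-E_nh_j|\le Cn^{-1/2}Q_j,\qquad|\hat h_j-h_j|\le C(n^{-1/2}+Q_j)Y,\qquad|\hat h_j|\le CY.\end{gathered}\tag{S4}$$

Markov's inequality gives $\sum_{j\le J}Q_j=O_p(Jn^{-1/2})$.

We also have $\sup_\tau Q(\tau)=o_p(1)$. To see this, take a finite grid of mesh $\epsilon$, and let $\tau'$ be the grid point nearest to $\tau$. For large $n$,

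$$|\psi_\tau(\varepsilon_{t\tau})-\psi_{\tau'}(\varepsilon_{t\tau'})|+1(|\varepsilon_{t\tau}|\le L/\sqrt n)\le\epsilon+2\cdot1(|\varepsilon_{t\tau'}|\le C\epsilon).$$

The law of large numbers on the grid and the density bound give $\sup_\tau Q(\tau)\le C\epsilon+o_p(1)$.

**Step 3: the ridge regression.** Completing the square shows that, for every conformable matrix $\Lambda^\circ$,

$$\bar E\xi_{\boldsymbol\tau}^{\otimes2}+\Lambda_{\boldsymbol\tau}^\top\Lambda_{\boldsymbol\tau}/J\preceq\bar E(\eta_{\boldsymbol\tau}-\Lambda^{\circ\top}h)^{\otimes2}+\Lambda^{\circ\top}\Lambda^\circ/J.\tag{S5}$$

Taking $\Lambda^\circ=0$ gives

$$\|\Lambda_\tau\|\le C\sqrt J,\qquad\bar E\|\xi_\tau\|^2\le C,\qquad\bar E\|\xi_\tau-\xi_{\tau'}\|^2\le C|\tau-\tau'|^2.$$

By Kolmogorov's moment criterion, the continuous processes $\sqrt nE_n\xi_\tau$ and $\sqrt nE_n\eta_\tau$ are tight in $C(T)$.

Put $\Gamma_\tau=\Lambda_\tau B_\tau$, $\hat\Gamma_\tau=\hat\Lambda_\tau\hat B_\tau$, $G=\bar Eh^{\otimes2}$ and $\hat G=E_n\hat h^{\otimes2}$. Summing the entrywise bounds from (S3) and (S4),

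$$\|\hat G-G\|=O_p(J^2\pi_n),\qquad\sup_\tau\|E_n\hat h\hat s_\tau^\top-\bar Ehs_\tau^\top\|=O_p(J\pi_n).$$

Now

$$\hat\Gamma_\tau-\Gamma_\tau=(\hat G+I/J)^{-1}\{E_n\hat h\hat s_\tau^\top-\bar Ehs_\tau^\top-(\hat G-G)\Gamma_\tau\},$$

so $\sup_\tau\|\hat\Gamma_\tau-\Gamma_\tau\|=O_p(J^{7/2}\pi_n)$. Also, $\|E_nh\|=O_p(\sqrt{J/n})$ and $\|E_n\hat h-E_nh\|=O_p(J/n)$. By (4),

$$\sqrt n\sup_\tau\|\hat\Gamma_\tau^\top E_n\hat h-\Gamma_\tau^\top E_nh\|=O_p(J^4\pi_n)=o_p(1).$$

By tightness, $\Gamma_\tau^\top E_nh=B_\tau E_n(\eta_\tau-\xi_\tau)$ is uniformly $O_p(n^{-1/2})$. Since $\hat\beta_\tau-\beta_\tau=\delta_\tau-\hat B_\tau^{-1}\hat\Gamma_\tau^\top E_n\hat h$, (S4) yields

$$\sup_\tau\|\hat\beta_\tau-\beta_\tau-E_n\xi_\tau\|=o_p(n^{-1/2}).\tag{S6}$$

**Step 4: normality.** We have $\|\xi_\tau\|\le CJY$. The Lyapunov sum of order $r$ is therefore at most $Cn^{1-r/2}J^r=C(J^2\pi_n)^{r/2}$, which tends to zero. The matrices $\Omega_n$ are bounded. Applying the central limit theorem along subsequences on which they converge proves Theorem 1(a).

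**Step 5: comparison.** By (3), each coordinate of $U-D_1\eta_{\boldsymbol\tau}$ is a sum of functions $h[g,t,\tau_k]$, where the $g$ are entries of $Z$. Approximate these entries uniformly within $\epsilon$ from the span of $\mathcal G$, and the levels within $\epsilon$ from $T_0$.

By Step 1, this gives matrices $\Lambda_n^\circ$, bounded in $n$ and supported on a fixed finite set of rows, such that

$$\bar E\|D_1^{-1}U-(\eta_{\boldsymbol\tau}-\Lambda_n^{\circ\top}h)\|^2\le C\epsilon^2$$

for large $n$. Then (S5) gives $\Omega_n\preceq\Omega_n^Z+\{C\epsilon+o(1)\}I$. This proves Theorem 1(b).

**Step 6: covariance estimation.** We have

$$\hat B_\tau\hat\xi_\tau-B_\tau\xi_\tau=(\hat s_\tau-s_\tau)-(\hat\Gamma_\tau-\Gamma_\tau)^\top\hat h-\Gamma_\tau^\top(\hat h-h).$$

Its norm is at most $Y\cdot O_p(J^4\pi_n)$, uniformly over subjects. Since $E_n\|\xi_\tau\|^2=O_p(1)$, (S4) gives $E_n\|\hat\xi_\tau-\xi_\tau\|^2=o_p(1)$. Finally, $(E_n-\bar E)\xi_{\boldsymbol\tau}^{\otimes2}=O_p(J^2\pi_n)$ by the von Bahr–Esseen inequality. This proves Theorem 2. ∎

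### S.2 Proof of Theorem 3

A bounded measurable $g$ is an almost sure limit of uniformly bounded continuous functions. Together with Step 1, this shows that the $h_j$ span a dense subspace of $\mathcal H_T$. Hence (S5) gives $\limsup_nE\|\xi_\tau\|^2\le E\|\xi_\tau^*\|^2$.

The coordinates of $\xi_\tau-\xi_\tau^*$ lie in $\mathcal H_T$, so

$$E\|\xi_\tau-\xi^*_\tau\|^2=E\|\xi_\tau\|^2-E\|\xi^*_\tau\|^2\to0.$$

This identifies the limit of $\Omega_n$ and the finite-dimensional limits. Weak convergence follows from (S6) and the tightness proved in Step 3.

For (5), take the bounded matrix $Z=\Sigma^{-1}D(I_q\otimes X)$. Then $D_0=D_1$ is the matrix in braces in (5). As in Step 5, $D_1^{-1}U-\eta_{\boldsymbol\tau}$ has coordinates in $\mathcal H_T$. With $e_k$ the $k$th unit vector of $\mathbb R^q$, conditioning on $X$ gives

$$E\,Ug\phi_{\tau_k}(\varepsilon_{t\tau_k})=e_k\otimes E\,g\psi_{\tau_k}(\varepsilon_{t\tau_k})x_t.$$

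In particular, $EU\eta_{\tau_k}^\top=e_k\otimes I_p$. By (3), $U$ is orthogonal to $\mathcal H_T$. Thus $\xi^*_{\boldsymbol\tau}=D_1^{-1}U$, whose covariance is (5). ∎

### S.3 Proof of Theorem 4

**Step 1: every score is orthogonal to $\mathcal H_T$.** Along a path, write the coefficient at level $\tau$ as $\beta_\tau+\delta_s$. Inequality (S2) under $P_s$ gives $\delta_s=O(s)$. By (S1) and the density bound, for bounded $g$,

$$0=E(1+s\zeta_s)g\phi_\tau(\varepsilon_{t\tau}-x_t^\top\delta_s)=sE\zeta g\phi_\tau(\varepsilon_{t\tau})-\{Eg\psi_\tau(\varepsilon_{t\tau})x_t\}^\top\delta_s+o(s).$$

Take for $g$ the coordinates of $x_t$ and sum over $t$. This gives $\delta_s/s\to E\zeta\eta_\tau$. A general $g$ then gives $E\zeta h[g,t,\tau]=0$.

Put $\zeta^*=\sum_ka_k^\top\xi^*_{\tau_k}$. It follows that $\theta(P_s)$ has derivative $E\zeta\zeta^*$ at $s=0$.

Steps 2–5 prove a converse: *every $\zeta\in\mathcal H_T^\perp$ with $E(\zeta\mid X)=0$ is an $L^2$ limit of scores of paths.*

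**Step 2: a description of the marginal constraints.** Fix $X$ and $t$, and write $x=x_t$. All bounds below are uniform in $(X,t)$, outside a null set. Put

$$\mu=E(y_t\mid X),\qquad A(e)=E(|y_t-e|\mid X),\qquad u(e)=\frac{e-\mu}{A(e)}.$$

Then $2E\{\phi_\tau(y_t-e)\mid X\}=\mu-e+(2\tau-1)A(e)$. So $e$ is the $\tau$-expectile exactly when $u(e)=2\tau-1$. This is a form of the relation between expectiles and distributions in Newey and Powell (1987).

We have $|A'|\le1$ and $A\ge1/(4\bar f)$, and $A''$ is twice the marginal density $f_t$. By B2, $A$ and $u$ are $C^3$ on $[-K,K]$ with bounded derivatives.

Let $\mathcal I=\{x^\top\beta_\tau:\tau\in T\}$ and $\mathcal U=2T-1$. On $\mathcal I$ we have $1-uA'\ge2a$, so $u'=(1-uA')/A$ is bounded away from zero. Thus $u:\mathcal I\to\mathcal U$ is a $C^3$ diffeomorphism whose inverse also has bounded derivatives. The length of $\mathcal I$ is bounded away from zero.

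Let $\mathcal S(\mathcal I)$ denote the Sobolev space of functions with two square-integrable derivatives. For $\zeta\in L^2(P)$, put

$$\mu_\zeta=E(\zeta y_t\mid X),\qquad A_\zeta(e)=E(\zeta|y_t-e|\mid X).$$

Since $A_\zeta''(e)=2f_t(e)E(\zeta\mid X,y_t=e)$, conditions A3 and B2 give

$$E\{\mu_\zeta^2+\|A_\zeta\|^2_{\mathcal S([-K,K])}\}\le CE\zeta^2.\tag{S7}$$

If $\zeta$ is bounded, so are $\mu_\zeta$, $A_\zeta$, $A'_\zeta$ and $A''_\zeta$ on $[-K,K]$.

Now let $\zeta\perp\mathcal H_T$ with $E(\zeta\mid X)=0$, and define $v(2\tau-1)=E\zeta\eta_\tau$. At $e=x^\top\beta_\tau$ we have $2E\{\psi_\tau(\varepsilon_{t\tau})\mid X\}=1-uA'$. Orthogonality to (3) for all $g$ therefore gives

$$\mu_\zeta+uA_\zeta=(1-uA')\,x^\top v(u)\qquad\text{on }\mathcal I.\tag{S8}$$

By continuity in $\tau$, one null set serves for all levels. By A2, the vectors $x$ arising outside that null set span $\mathbb R^p$. Hence (S8) shows that $v\in\mathcal S(\mathcal U)$.

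**Step 3: smoothing.** Choose a bounded $\tilde\zeta$ close to $\zeta$ in $L^2$, with $E(\tilde\zeta\mid X)=0$. We construct a vector polynomial $\tilde v$ that does not depend on $(X,t)$, a bounded number $\tilde\mu$, and functions $w,z$ of $e$, such that

$$w=x^\top\tilde v(u)=\tilde\mu+uz.\tag{S9}$$

*Case $1/2\notin T$.* Take $\tilde v$ close to $v$ in $\mathcal S(\mathcal U)$. Put $\tilde\mu=\mu_{\tilde\zeta}$, $w=x^\top\tilde v(u)$ and $z=(w-\tilde\mu)/u$. By (S8), on $\mathcal I$,

$$z-A'w-A_\zeta=(u^{-1}-A')\,x^\top(\tilde v-v)(u)+(\mu_\zeta-\mu_{\tilde\zeta})/u.$$

*Case $1/2\in T$.* At $u=0$, (S8) gives $\mu_\zeta=x^\top v(0)$. The quotient $b(u)=\{v(u)-v(0)\}/u$ then satisfies

$$(1-uA')\,x^\top b(u)=A_\zeta+A'x^\top v(0).$$

So $b$ also belongs to $\mathcal S(\mathcal U)$. Take a polynomial $\tilde b$ close to $b$ in that space. Put $\tilde v=v(0)+u\tilde b$, $\tilde\mu=x^\top v(0)$, $w=x^\top\tilde v(u)$ and $z=x^\top\tilde b(u)$. Then, on $\mathcal I$,

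$$z-A'w-A_\zeta=(1-uA')\,x^\top(\tilde b-b)(u).$$

Fix $K_0$ strictly between $M\sup_T\|\beta_\tau\|$ and $K$. Let $\mathcal I^\delta$ be the closed $\delta$-neighborhood of $\mathcal I$. In both cases, for small $\delta$, the functions $w$ and $z$ are $C^3$ with bounded derivatives on $\mathcal I^{2\delta}\subset[-K_0,K_0]$.

Given $\epsilon>0$, first choose the approximations, using (S7), and then choose $\delta$. We can arrange that

$$E(\tilde\zeta-\zeta)^2+E\sum_t\big\{(\tilde\mu-\mu_{\tilde\zeta})^2+\|z-A'w-A_{\tilde\zeta}\|^2_{\mathcal S(\mathcal I^\delta)}\big\}\le\epsilon^2.\tag{S10}$$

Passing from $\mathcal I$ to $\mathcal I^\delta$ costs only $O(\delta)$, because the function inside the norm and its first two derivatives are bounded.

**Step 4: correcting one marginal.** Given $\Delta\in\mathcal S(\mathcal I^\delta)$ and $\alpha\in\mathbb R$, we construct a signed density $\nu=\mathcal R(\Delta,\alpha)$ on $[-K,K]$ with

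$$\int\nu=0,\qquad\int y\,\nu(y)\,dy=\alpha,\qquad\int|y-e|\,\nu(y)\,dy=\Delta(e)\quad(e\in\mathcal I^\delta).\tag{S11}$$

Set $\nu=\Delta''/2$ on $\mathcal I^\delta$. This gives the last identity up to an affine function of $e$. Let $\nu$ be affine on each of $[-K,-K_0]$ and $[K_0,K]$, and zero elsewhere.

The masses $m_\pm$ and first moments $n_\pm$ of the two outer pieces can be prescribed freely. They add, respectively,

$$m_-+m_+,\qquad n_-+n_+,\qquad(m_--m_+)e+n_+-n_-$$

to the three integrals. So (S11) determines them uniquely.

The map $\mathcal R$ is linear. Since the length of $\mathcal I^\delta$ is bounded below, $\Delta$ and $\Delta'$ are bounded pointwise by $C\|\Delta\|_{\mathcal S}$. Therefore

$$\|\nu\|_2\le C(|\alpha|+\|\Delta\|_{\mathcal S}),\qquad\|\nu\|_\infty\le C(|\alpha|+\|\Delta\|_{\mathcal S}+\|\Delta''\|_\infty),\tag{S12}$$

with $C$ independent of $\delta$.

**Step 5: the path.** For small $s$, deform the graph of $A$ by setting

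$$A^s(e+sw(e))=A(e)+sz(e).$$

By the inverse function theorem, $A^s(e)$ is defined on $\mathcal I^\delta$ and is $C^3$ in $(s,e)$ with bounded derivatives. Hence $(A^s-A)/s\to z-A'w$, pointwise and boundedly, together with its first two derivatives in $e$.

Put

$$\nu_{t,s}=\mathcal R\big(A^s-A-sA_{\tilde\zeta},\ s(\tilde\mu-\mu_{\tilde\zeta})\big).$$

Keep the law of $X$ fixed. If $X$ has $k$ rows, define

$$f_s(y\mid X)=(1+s\tilde\zeta)f(y\mid X)+(2K)^{1-k}\,1(\|y\|_\infty\le K)\sum_{t\le k}\nu_{t,s}(y_t).$$

This function integrates to one. By (S12) and the lower bound on $f$, we have $f_s=(1+s\zeta_s)f$, where $\zeta_s$ is uniformly bounded and converges in $L^2$ to some $\zeta^\circ$. In particular, $f_s$ is a density for small $s$. By (S10) and (S12), $\|\zeta^\circ-\zeta\|_2\le C\epsilon$, where $C$ does not depend on the approximations.

It remains to check (1). Each $\nu_{t,s}$ has mass zero, so it changes only the $t$th marginal. By (S11), that marginal has mean $\mu+s\tilde\mu$ and absolute moment function $A^s$ on $\mathcal I^\delta$. For $e=x^\top\beta_\tau$, (S9) gives

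$$2E_s\{\phi_\tau(y_t-e-sw(e))\mid X\}=\mu+s\tilde\mu-e-sw(e)+u(e)\{A(e)+sz(e)\}=0.$$

Since $e+sw(e)=x^\top\{\beta_\tau+s\tilde v(2\tau-1)\}$, model (1) holds exactly at every level of $T$. This proves the converse announced in Step 1.

**Step 6: conclusion.** Every path is differentiable in quadratic mean, with information $E\zeta^2$. We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a path with positive information $\iota$, along which $\theta$ has derivative $\dot\theta$, it bounds the local maximal risk below by the risk of $\mathcal N(0,\dot\theta^2/\iota)$. By Step 1, this variance is $(E\zeta\zeta^*)^2/E\zeta^2$.

The function $\zeta^*$ is orthogonal to $\mathcal H_T$ and has conditional mean zero. So we may let the scores $\zeta$ tend to $\zeta^*$. If $\varsigma>0$, the variance tends to $E\zeta^{*2}=\varsigma^2$, which proves the lower bound. If $\varsigma=0$, the bound is trivial.

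By (S6) and Section S.2, the pooled estimator has influence function $\zeta^*$. Step 1 and Le Cam's third lemma show that $\sqrt n\{\check\theta_n-\theta(P_{s_n})\}$ converges to $\mathcal N(0,\varsigma^2)$ under $P_{s_n}$ whenever $\sqrt n\,s_n$ converges. Since $\ell$ is bounded and continuous, a subsequence argument gives equality. ∎

### S.4 Proof of Theorem 5

We first show that $\rho^*(\Sigma^{-1})=\rho^*(\Sigma)$. Expanding the quadratic forms at $v\pm w$ shows that $\rho^*(\Sigma)\le\rho$ exactly when

$$S\Sigma S\preceq\frac{1+\rho}{1-\rho}\,\Sigma\quad\text{for every diagonal sign matrix }S.$$

Inverting and conjugating by $S$ gives the same property for $\Sigma^{-1}$.

**(a)** On bounded vector functions of $X$, use the inner product $\langle f,g\rangle=Ef^\top\Sigma^{-1}g$. Put $c=(\kappa-\rho)/(1-\kappa\rho)$. We claim that

$$\langle f,Df\rangle\ge c\,\|f\|\,\|Df\|\tag{S13}$$

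whenever $D(X)$ is diagonal with entries between $\tau$ and $1-\tau$.

Suppose first that each entry equals $\tau$ or $1-\tau$. Then $f=v+w$ and $Df=\tau v+(1-\tau)w$, where $v$ and $w$ have disjoint supports for every $X$. Put $\Pi=\|v\|\|w\|$. The case $\Pi=0$ is trivial. Otherwise write $\langle v,w\rangle=-\vartheta\Pi$, where $|\vartheta|\le\rho$ by Cauchy–Schwarz. Then

$$\langle f,Df\rangle=\tau\|v\|^2+(1-\tau)\|w\|^2-\vartheta\Pi\ge(\kappa-\vartheta)\Pi,$$

$$\|f\|^2\|Df\|^2-\langle f,Df\rangle^2=(1-\kappa^2)(1-\vartheta^2)\Pi^2.$$

Since $(\kappa-\vartheta)^2+(1-\kappa^2)(1-\vartheta^2)=(1-\kappa\vartheta)^2$, the cosine between $f$ and $Df$ is at least $(\kappa-\vartheta)/(1-\kappa\vartheta)$. This is nonincreasing in $\vartheta$, so it is at least $c$.

A general $D$ is an average $\int_0^1D^{(\lambda)}d\lambda$ of such two-valued matrices. Integrating and using the triangle inequality proves (S13).

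Now take $f=Xb$ with $b\ne0$. Then

$$b^\top D_1b=\langle f,Df\rangle>0,\qquad b^\top D_0b=\|f\|^2,\qquad b^\top(\Omega^*_{\{\tau\}})^{-1}b=\|Df\|^2,$$

the last by (5). Cauchy–Schwarz and (S13) give

$$b^\top(\Omega^G)^{-1}b=b^\top D_1^\top D_0^{-1}D_1b\ge\frac{(b^\top D_1b)^2}{b^\top D_0b}\ge c^2\,b^\top(\Omega^*_{\{\tau\}})^{-1}b.$$

**(b)** Every constant diagonal $D$ with entries between $\tau$ and $1-\tau$ is a limit of matrices $E\Psi$ from admissible error laws. To see this, let $\omega$ be a bounded random vector with a bounded density and with $E\psi_\tau(\omega_t)=D_{tt}$.

With probability $1-\epsilon$, set $\boldsymbol\phi=s\omega$. With probability $\epsilon$, draw $\boldsymbol\phi$ from an affine image of a uniform law on a cube, with mean and covariance

$$\bar\mu=-\frac{(1-\epsilon)s}{\epsilon}E\omega,\qquad\frac{\Sigma-(1-\epsilon)s^2E\omega^{\otimes2}}{\epsilon}-\bar\mu^{\otimes2}.$$

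The covariance is positive definite for small $s>0$. Then $E\boldsymbol\phi=0$ and $\operatorname{Var}\boldsymbol\phi=\Sigma$. The error $\phi_\tau^{-1}(\boldsymbol\phi)$ satisfies A3, and $\|E\Psi-D\|\le\epsilon$.

Choose $v,w$ with disjoint supports, $\langle v,w\rangle=-\rho\|v\|\|w\|$ and $\tau\|v\|^2=(1-\tau)\|w\|^2$. Take the constant design $X=f=v+w$. For $p=1$, the ratio $\Omega^*_{\{\tau\}}/\Omega^G$ is the squared cosine between $f$ and $(E\Psi)f$, and $D_1$ has the sign of this cosine.

At the two-valued $D$ with $Df=\tau v+(1-\tau)w$, the cosine equals $(\kappa-\rho)/(1-\kappa\rho)$. This proves sharpness when $\rho<\kappa$. When $\rho\ge\kappa$, this cosine is nonpositive, whereas the cosine at $D=I/2$ is one. By continuity, it takes arbitrarily small positive values. ∎

### S.5 Proof of Theorem 6

By Mehler's formula, $E\{H_k(z)H_l(z)^\top\mid X\}=1(k=l)R_k$. With $S=\operatorname{diag}(X\gamma)$, we have $\phi_\tau(\varepsilon_\tau)=d_\tau Sw_\tau(z)$ and $D=d_\tau I$. So (7) follows from (5).

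Put $A_0=SX(EX^\top X)^{-1}$. Then $\eta_\tau=A_0^\top w_\tau(z)$ and $E\check X^\top A_0=I$. By (3), the generators of $\mathcal H_T$ at level $\tau$ span exactly the functions

$$b(X)^\top w_\tau(z),\qquad b\text{ bounded},\quad E\check X^\top b=0.$$

The $w_\tau$, $0<\tau<1$, span a dense subspace of the centered functions in $L^2(\Phi)$. Indeed, suppose a centered $g\in L^2(F)$ is orthogonal to every $\phi_\tau(\cdot-\mu_\tau)$. The level $1/2$ gives $\int vg(v)\,dF(v)=0$. The other levels then give $\int|v-e|g(v)\,dF(v)=0$ for all $e$ strictly between the endpoints of the support. Differentiating twice gives $g=0$ almost surely. The claim follows because $F^{-1}\circ\Phi$ is injective.

Let $\mathcal H$ be the closure of the union of the spaces $\mathcal H_T$. By this density, $\mathcal H$ contains $b^\top H_k(z)$ for every $k\ge1$ and every $b$ as above. Define

$$A_k=R_k^{-1}\check X(E\check X^\top R_k^{-1}\check X)^{-1},\qquad\xi^\infty_\tau=\sum_kc_k(\tau)A_k^\top H_k(z).$$

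By the Schur product theorem, the eigenvalues of $R_k$ lie between the extreme eigenvalues of $R$. So the $A_k$ are uniformly bounded, and the series converges in $L^2$.

Since $E\check X^\top(A_0-A_k)=0$, the coordinates of $\eta_\tau-\xi_\tau^\infty$ lie in $\mathcal H$. Since $EA_k^\top R_kb=0$ for every $b$ as above, $\xi_\tau^\infty$ is orthogonal to $\mathcal H$. Projections on increasing subspaces converge, so $\xi^*_\tau\to\xi^\infty_\tau$ in $L^2$. Taking covariances gives (8).

In the example, the information matrices are diagonal. The slope entry of $EX^\top BX$ is $\operatorname{tr}B$ for every constant matrix $B$, which gives (9). Gaussian integration by parts gives

$$c_1=1,\qquad c_k=\frac{\mu_\tau H_{k-2}(\mu_\tau)}{\sqrt{k(k-1)}}\quad(k\ge2).$$

For $\tau\neq1/2$, the sums $v_o$ and $v_e$ of $c_k^2$ over odd and even $k$ are therefore both positive. As $\varrho\to-1$, the first variance in (9) tends to $2v_ov_e/(v_o+v_e)>0$, and the second tends to zero.

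Finally, let $0<|\varrho|<1$, and denote the two signs by $\chi_1,\chi_2$. The part of the slope coordinate of $\xi^\infty_\tau$ that depends on $z_1$ is

$$\tfrac12\big[\chi_1w_\tau(z_1)-\chi_2E\{w_\tau(z_2)\mid z_1\}\big].$$

The conditional expectation is strictly convex or strictly concave in $z_1$. For finite $T$, however, $\mathcal H_T$ is finite-dimensional and $\xi_\tau^*$ is piecewise linear in $z_1$. The two slope influence functions differ, so by Pythagoras' theorem the variance for finite $T$ is strictly larger. ∎

## References

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71.

Barry, A., Oualkacha, K. and Charpentier, A. (2018). A new GEE method to account for heteroscedasticity, using asymmetric least-square regressions. arXiv:1810.09214.

Bauer, F. L. and Householder, A. S. (1960). Some inequalities involving the euclidean condition of a matrix. *Numer. Math.* 2.

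Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.* 19.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv preprint.

Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* 86.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* 117.

Firpo, S., Galvao, A. F., Pinto, C., Poirier, A. and Sanroman, G. (2022). GMM quantile regression. *J. Econometrics* 230.

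Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. *J. Econometrics* 210.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73.

Lin, M. and Sinnamon, G. (2012). The generalized Wielandt inequality in inner product spaces. *Eurasian Math. J.* 3.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.

Peng, H. and Schick, A. (2002). On efficient estimation of linear functionals of a bivariate distribution with known marginals. *Statist. Probab. Lett.* 59.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* 87.

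van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Yomakou, A. M., Taamouti, A. and Tsyawo, E. S. (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.
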